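# An Adaptive Johnson-Lindenstrauss Lemma and the Price of Universality

Claude

*Autonomous unpublished manuscript*

### Abstract

The Johnson-Lindenstrauss lemma implies that $O(\epsilon^{-2}\log m)$ random linear measurements of a vector in the unit ball determine its inner products with $m$ given unit vectors to within $\epsilon$. We show that if the measurements are exact and may be chosen adaptively, then $O(\epsilon^{-2}(\log(R/\epsilon)+\log\log m))$ suffice, where $R\ge2$ is an upper frame bound of the given vectors. The dependence on $R$ is optimal in the worst case. Consequently, the gain from adaptivity in Compressed Sensing extends from one orthonormal basis to every dictionary of moderate redundancy, with no incoherence assumption.

We also determine what universality costs an adaptive scheme when $(k\log N)^4\le M\le N$. In this range, stable recovery of signals in $\mathbb R^N$ that are $k$-sparse in an unknown one of $M$ given bases takes order $k\log M$ measurements in the worst case, and random bases attain this order.

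## 1 Introduction

Baraniuk, Davenport, DeVore, and Wakin [3] derived the basic guarantees of *Compressed Sensing* (CS) from the concentration inequality behind the *Johnson-Lindenstrauss (JL) lemma* [12]. Their argument also explains why random measurements are *universal*. The sparsity basis enters only through a union bound, so one matrix with $O(k\log(eN/k)+\log M)$ rows serves the $k$-sparse signals in $M$ different bases of $\mathbb R^N$.

Indyk, Price, and Woodruff [11] later found that $O(k\log\log N)$ measurements suffice if each may depend on the previous answers. Their method is built around the coordinates of one known basis. It is therefore natural to ask whether adaptive sensing has its own JL lemma, valid for arbitrary point sets, and whether it too can be universal.

We answer both questions. First, we prove an adaptive version of the inner product form of the JL lemma. The logarithm of the number $m$ of points is replaced by $\log(R/\epsilon)+\log\log m$, where $R$ measures their *redundancy*. From it we obtain the standard $\ell_2/\ell_1$ error estimate of CS, for any dictionary, with $O(k(\log R+\log\log m))$ measurements. The term $k\log R$ cannot be improved in general.

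Second, we show that universality, which costs a nonadaptive scheme an additive $\log M$, can force an adaptive scheme to take order $k\log M$ measurements. Our upper and lower bounds match when $(k\log N)^4\le M\le N$. In particular, for $k\le N^{1/4}/\log N$, a library of $N$ random bases reduces the advantage of adaptivity to a constant factor.

Sections 2 and 3 review adaptive CS and the tools we borrow. Section 4 proves the adaptive JL lemma, and Section 5 applies it to dictionaries. Section 6 treats universality, and Section 7 discusses the scope of the results.

## 2 Widths and adaptive Compressed Sensing

We write $\|\cdot\|$ for the Euclidean norm and $C,c$ for positive absolute constants whose values may change.

An *adaptive scheme* with budget $n$ asks at most $n$ questions $\langle\phi_t,x\rangle$ about a signal $x\in\mathbb R^N$. Each vector $\phi_t$, and the output, is a measurable function of the earlier answers and a random seed. The signal is fixed before the seed is drawn. The answers are exact, so any noise is part of $x$. When fresh noise is added to every answer, adaptivity is much less useful [2].

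The adaptive minimax error of a set $K$ is

$$E_n^{\rm ad}(K):=\inf\ \sup_{x\in K}\big(\mathbb E\|x-\bar x\|^2\big)^{1/2},\tag{2.1}$$

where $\bar x$ is the output and the infimum is over schemes with budget $n$.

For deterministic schemes and the $\ell_1^N$ ball, the best error is governed by the Gelfand width. For $n<N$ this has order $\min\{1,\sqrt{\log(eN/n)/n}\}$, by the theorems of Kashin [13] and Garnaev and Gluskin [8]. The upper bound extends to the symmetric convex hull of any $m$ unit vectors, with $m$ in place of $N$ [9].

Randomness and adaptivity together do better. Let $\sigma_k(x,\Psi)$ be the Euclidean error of best $k$-term approximation in an orthonormal basis $\Psi$. For $N\ge16k$, the scheme of [11] achieves error $C\sigma_k(x,\Psi)$ with constant probability from $O(k\log\log(N/k))$ questions. Nonadaptive schemes need order $k\log(N/k)$ [17], and adaptive ones need order $\log\log N$ already for $k=1$ [18]. The consequences for $\ell_p$ balls are developed in [14, 15]. Nakos, Shi, Woodruff, and Zhang [16] estimate every coordinate to within $\epsilon\|x\|$ using $O(\epsilon^{-2}(\log(1/\epsilon)+\log\log N))$ questions.

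All these adaptive results concern one basis. We consider a *dictionary* $Q=(q_1,\dots,q_m)$ of *atoms* with $\|q_i\|\le1$. It has *redundancy at most* $R$ if

$$\sum_{i=1}^m\langle q_i,v\rangle^2\le R\|v\|^2,\qquad v\in\mathbb R^N.\tag{2.2}$$

We always take $R\ge2$ and put

$$\Lambda:=\log R+\log\log(16m).\tag{2.3}$$

A union of $M$ orthonormal bases satisfies (2.2) with constant $M$, and a unit-norm tight frame satisfies it with constant $m/N$.

Write $z_i:=\langle q_i,x\rangle$. Every linear question about $z$ is a linear question about $x$, so one can apply [16] to $z$. However, $\|z\|$ may be as large as $\sqrt R\|x\|$, and the resulting budget is at least linear in $R$. To our knowledge, this bound and the nonadaptive one were the best available for general dictionaries.

## 3 The JL lemma and the search for one spike

By a *JL matrix* we mean a random $n\times N$ matrix $\Phi$ such that, for every $v$,

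$$\Pr\big(\big|\|\Phi v\|^2-\|v\|^2\big|>\theta\|v\|^2\big)\le2e^{-\frac n2(\theta^2/2-\theta^3/3)},\qquad0<\theta<1.\tag{3.1}$$

Normalized Gaussian and Bernoulli matrices are examples [3]. Applying (3.1) to $q\pm x$ gives

$$\Pr\big(|\langle\Phi q,\Phi x\rangle-\langle q,x\rangle|>\theta\big)\le4e^{-n\theta^2/12},\qquad\|q\|,\|x\|\le1.\tag{3.2}$$

A union bound then estimates all the $z_i$ to within $\epsilon$ from $O(\epsilon^{-2}\log m)$ questions. This is the form of the JL lemma that we shall improve.

We use two known results. The first is Lemma 5.1 of [3]. It applies to every subspace because (3.1) is preserved by rotations.

**Lemma 3.1** *Let $X$ be a subspace of dimension $d$. With probability at least $1-2\cdot24^de^{-n/80}$, a JL matrix satisfies $\frac12\|v\|\le\|\Phi v\|\le\frac32\|v\|$ for all $v\in X$.*

The second is the basic routine of [11]. The version below follows from formulas (11)–(14) of [15].

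**Lemma 3.2 [Indyk-Price-Woodruff]** *There is an absolute constant $c_0>0$ with the following property. For each $0<\delta<1$ and each index set $A$ with $\#A\le m$, some adaptive scheme asks at most $C\log\log(16m)$ questions about $z\in\mathbb R^A$ and returns at most one index. If $z_j\ne0$ and $\|z_{A\setminus\{j\}}\|\le c_0\delta^2|z_j|$, it returns $j$ with probability at least $1-\delta$.*

## 4 An adaptive JL lemma

We start from a JL matrix with far too few rows for a union bound over $Q$. It raises many false alarms, but by (2.2) they carry very little of the energy of $z$. Lemma 3.2 can therefore pick out a large inner product from among them.

There may be $R/\epsilon^2$ large inner products, which is too many to locate. We instead maintain an approximation to $x$ and search only for atoms on which it appears to be wrong. Each success improves the approximation, so there are only $O(\epsilon^{-2})$ successes. This way of counting updates is familiar from greedy approximation [4], private query release [10], and shadow tomography [1].

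**Theorem 4.1** *Let $Q$ have redundancy at most $R$, and let $0<\epsilon,\eta\le1$. There is an adaptive scheme with budget $C\epsilon^{-2}(\Lambda+\log(1/\eta))$ whose output $\tilde z\in\mathbb R^m$ satisfies, whenever $\|x\|\le1$,*

$$\max_i\Pr(|\tilde z_i-z_i|>\epsilon)\le\eta,\qquad\sum_{i=1}^m\Pr(|\tilde z_i-z_i|>\epsilon)\le\eta\epsilon^{-2}.\tag{4.1}$$

**Proof:** With $W_0$ a sufficiently large absolute constant, set

$$\theta=\epsilon/4,\quad s=\lceil\theta^{-2}\rceil,\quad\lambda=1+\lceil\log_2m\rceil,\quad W=\lceil W_0R^2\lambda/\eta\rceil,\quad\ell=\lceil3\log_2W\rceil.$$

*The scheme.* Measure $\Phi x$, where $\Phi$ is a JL matrix with $\lceil12\theta^{-2}\log(4W^{14})\rceil$ rows, and put $a_i=\langle\Phi q_i,\Phi x\rangle$. Give each index a bin in $\{1,\dots,s\}$ and a label in $\{0,1\}^\ell$, all uniformly and independently.

The scheme will *accept* certain indices $j$, after asking for $z_j$. Let $u$ be the orthogonal projection of $x$ onto the span of the atoms accepted so far. It is computable from the answers and is initially zero. Call $i$ a *suspect* if, for the current $u$,

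$$|a_i|\ge2\theta\quad\text{and}\quad|a_i-\langle q_i,u\rangle|\ge2\theta.\tag{4.2}$$

We visit the bins in order. A *round* in a bin goes as follows.

1. Let $A$ be the set of suspects in the bin.
2. For $t=1,\dots,\ell$, let $A^0$ consist of the members of $A$ whose $t$-th label bit is zero. Ask for $\sum_{j\in A^0}g_jz_j$, with fresh independent standard Gaussians $g_j$. If its absolute value exceeds $\theta W^{-3}$, replace $A$ by $A^0$. Otherwise replace $A$ by $A\setminus A^0$.
3. Apply Lemma 3.2 to $z_A$ with $\delta=W^{-2}$. If it returns $j$, ask for $z_j$.
4. If $|z_j-\langle q_j,u\rangle|\ge\theta$, accept $j$ and begin another round in the same bin. Otherwise, or if no index was returned, move to the next bin.

An acceptance increases $\|u\|^2$ by at least $\theta^2$, and no index is accepted twice. For $\|x\|\le1$ there are thus at most $2s$ rounds. We impose this limit for all $x$.

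Let $u_0=0,u_1,\dots,u_T$ be the successive values of $u$, and define

$$L=\{i:\ \max_t|\langle q_i,u_t\rangle|>\theta\}.$$

Finally, measure $\Phi'x$ for an independent copy $\Phi'$ of $\Phi$. Output $\tilde z_i=\langle\Phi'q_i,\Phi'x\rangle$ for $i\in L$, and $\tilde z_i=0$ otherwise. The number of questions is at most $Cs(\log W+\log\log(16m))$, which is within the stated budget.

*The list $L$ is short.* We use the Rademacher-Menshov argument. The increments $u_t-u_{t-1}$ are orthogonal, and $T\le m$. Pad them with zeros to length $2^{\lambda-1}$, and let $u_I$ be their sum over a dyadic interval $I$. Each $u_t$ is a sum of at most $\lambda$ distinct vectors $u_I$. By Cauchy-Schwarz and (2.2),

$$\theta^2\#L\le\lambda\sum_I\sum_i\langle q_i,u_I\rangle^2\le\lambda R\sum_I\|u_I\|^2\le\lambda^2R.\tag{4.3}$$

*The list contains the large inner products.* Call $j$ *heavy* if $|z_j|\ge\theta$, and *bad* if $|a_j-z_j|>\theta$. There are at most $Rs$ heavy indices. By (3.2), each index is bad with probability at most $W^{-14}$. By (4.2), a suspect that is not heavy is bad.

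Fix $i$ with $|z_i|>\epsilon$, and let $J$ be its bin. Consider the following events.

- (a) $J$ contains at most $W$ heavy indices.
- (b) No heavy index in $J$ is bad.
- (c) The sum of $z_j^2$ over the bad $j\in J\setminus\{i\}$ is at most $\theta^2W^{-12}$.
- (d) The heavy indices in $J$ have distinct labels.

The expected number of heavy indices in $J\setminus\{i\}$ is at most $R$. Hence (a) fails with probability at most $R/W$, and (b) with probability at most $(R+1)W^{-14}$. The sum in (c) has mean at most $R\theta^2W^{-14}$, so (c) fails with probability at most $R/W^2$. Given (a), event (d) fails with probability at most $W^22^{-\ell}\le1/W$.

Fix $\Phi$, bins, and labels satisfying (a)–(d). Consider a round in $J$ that starts while $i$ is a suspect. If $A^0$ contains a heavy index, the answer in step 2 is Gaussian with standard deviation at least $\theta$. It then exceeds the threshold in absolute value except with probability $W^{-3}$. If $A^0$ contains no heavy index, then $\|z_{A^0}\|\le\theta W^{-6}$, and the threshold is exceeded with probability at most $W^{-6}$.

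Thus, except with probability $\ell W^{-3}\le W^{-2}$, the final set $A$ contains a heavy index $j$. By (d) it contains only one, and

$$\|z_{A\setminus\{j\}}\|\le\theta W^{-6}\le c_0W^{-4}|z_j|.$$

Lemma 3.2 returns $j$ except with probability $W^{-2}$. Since $j$ is a suspect and is not bad, it is then accepted.

Conditionally on the past, each such round therefore accepts a new heavy index of $J$ with probability at least $1-2W^{-2}$. The index $i$ is not bad, so it is no longer a suspect once it has been accepted. By (a), with probability at least $1-2/W$ there is a moment at which $i$ is not a suspect. Since $|a_i|>3\theta$, at that moment $|\langle q_i,u\rangle|>\theta$. Adding the failure probabilities gives

$$\Pr(i\notin L)\le5R/W\qquad\text{whenever }|z_i|>\epsilon.\tag{4.4}$$

*Conclusion.* Since $\Phi'$ is independent of $L$,

$$\Pr(|\tilde z_i-z_i|>\epsilon)\le W^{-14}\Pr(i\in L)+\frac{5R}{W}\mathbf 1_{\{|z_i|>\epsilon\}}.$$

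This is at most $\eta$. By (2.2) and (4.3), its sum over $i$ is at most $(16\lambda^2RW^{-14}+5R^2/W)\epsilon^{-2}\le\eta\epsilon^{-2}$. □

Taking $\eta=\delta\epsilon^2$ gives the adaptive JL lemma.

**Corollary 4.2** *Let $Q$ have redundancy at most $R$, and let $0<\epsilon,\delta<1$. There is an adaptive scheme with budget*

$$C\epsilon^{-2}\Big(\log\frac{R}{\epsilon\delta}+\log\log(16m)\Big)$$

*that, for each $\|x\|\le1$, estimates all the $\langle q_i,x\rangle$ simultaneously to within $\epsilon$ with probability at least $1-\delta$.*

## 5 CS via the adaptive JL lemma

To recover $x$ in the Euclidean norm, it suffices to control each inner product on average. This saves the term $\log(1/\epsilon)$.

**Lemma 5.1** *Let $Q$ have redundancy at most $R$, and let $0<\epsilon\le1$. There is an adaptive scheme with budget $C\epsilon^{-2}\Lambda$ that outputs the orthogonal projection $u$ of $x$ onto the span of some atoms. For every $x$ there is an event $\mathcal G$ of probability at least $7/8$ such that*

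$$\mathbb E\big(|\langle q_i,x-u\rangle|\,\mathbf 1_{\mathcal G}\big)\le\epsilon\|x\|,\qquad i=1,\dots,m.\tag{5.1}$$

**Proof:** By Lemma 3.1, a constant number of questions gives a number $\rho$ with $\|x\|\le\rho\le3\|x\|$, except with probability $1/16$. If $\rho=0$, output zero. Otherwise rescale $x$ by $1/\rho$. We condition on success, so that now $\|x\|\le1$.

Let $p$ be the least integer with $45\cdot2^{-p}\le\epsilon$. For $l=1,\dots,p$, apply Theorem 4.1 with accuracy $2^{-l}$ and $\eta=4^{l-p}$, obtaining $\tilde z^{\,l}$. The cost is at most $C\sum_l4^l(\Lambda+p-l)\le C4^p\Lambda$.

Put $w_i^0=0$. Let $w_i^l$ be the point nearest to $\tilde z_i^{\,l}$ in the interval with center $w_i^{l-1}$ and radius $2^{1-l}$, and write $w=w^p$. If the first $l$ runs are accurate at $i$, induction gives $|w_i^l-z_i|\le2^{-l}$, and hence $|w_i-z_i|\le3\cdot2^{-l}$. Splitting according to the first inaccurate run, we get

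$$\mathbb E|w_i-z_i|\le2^{-p}+6\sum_{l=1}^p2^{-l}4^{l-p}\le13\cdot2^{-p}.\tag{5.2}$$

Let $Z$ count the indices with $|w_i-z_i|>2^{-p}$. By (4.1), $\mathbb EZ\le\sum_l4^{2l-p}\le2\cdot4^p$. Let $\mathcal G$ be the event that the norm estimate succeeds and $Z\le32\cdot4^p$. Its probability is at least $7/8$.

Now start from $u=0$. While some index not yet selected has $|w_i-\langle q_i,u\rangle|>2^{1-p}$, select it, ask for $z_i$, and let $u$ be the projection of $x$ onto the span of the selected atoms. Allow at most $33\cdot4^p$ steps.

All but $Z$ of these steps increase $\|u\|^2$ by more than $4^{-p}$, so on $\mathcal G$ the loop ends before reaching its limit. At that point every $i$ satisfies

$$|\langle q_i,x-u\rangle|\le2^{1-p}+|w_i-z_i|.$$

Using (5.2) and undoing the scaling proves (5.1). □

**Theorem 5.2** *Let $Q$ have redundancy at most $R$, and let $k\ge1$. There is an adaptive scheme with budget $Ck(\log R+\log\log(16m))$ such that, for every $x\in\mathbb R^N$,*

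$$\big(\mathbb E\|x-\bar x\|^2\big)^{1/2}\le\inf_{\gamma\in\mathbb R^m}\Big\{\Big\|x-\sum_i\gamma_iq_i\Big\|+\frac{\|\gamma\|_{\ell_1}}{\sqrt k}\Big\}.\tag{5.3}$$

*In particular, $E_n^{\rm ad}(\operatorname{conv}\{\pm q_i\})\le C\sqrt{\Lambda/n}$.*

**Proof:** We build subspaces $\{0\}=V_0\subset V_1\subset\cdots$ for which the projections $P_{V_l}x$ are known. Put $r_l=x-P_{V_l}x$. At stage $l$, apply Lemma 5.1 with $\epsilon=2^{-l}$ to the signal $r_{l-1}$ and the projections of the atoms onto $V_{l-1}^\perp$. These still satisfy (2.2). Adjoin the selected vectors to $V_{l-1}$ to obtain $V_l$.

Fix $h=\sum_i\gamma_iq_i$, and set $a=\|x-h\|$ and $t_l=2^{-l}\|\gamma\|_{\ell_1}$. As in the analysis of orthogonal greedy algorithms [4],

$$\|r_l\|^2=\langle r_l,x\rangle\le a\|r_l\|+|\langle r_l,h\rangle|,$$

so that $\|r_l\|^2-a^2\le2|\langle r_l,h\rangle|$. We use this on the event $\mathcal G$ of stage $l$, and $\|r_l\|\le\|r_{l-1}\|$ off it. Since $r_l\perp V_{l-1}$, projecting an atom does not change its inner product with $r_l$. For $D_l:=\mathbb E(\|r_l\|^2-a^2)_+$, inequality (5.1) therefore gives

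$$D_l\le2t_l\sqrt{a^2+D_{l-1}}+\tfrac18D_{l-1}.$$

We claim that $D_l\le16at_l+64t_l^2$. This holds for $l=0$ because $\|x\|\le a+t_0$. If it holds for $l-1$, then

$$D_l\le2t_l(a+16t_l)+4at_l+32t_l^2=6at_l+64t_l^2,$$

which proves the claim. Hence $\mathbb E\|r_l\|^2\le(a+8t_l)^2$.

Stop at the first $l$ with $2^l\ge8\sqrt k$ and output $P_{V_l}x$. The budgets form a geometric series with sum at most $Ck\Lambda$. The bound on $E_n^{\rm ad}$ follows by taking $k$ of order $n/\Lambda$, or by outputting zero if $n<C\Lambda$. □

No incoherence or restricted isometry assumption is made on $Q$. For example, the wavelet packet dictionary in dimension $N=2^p$ is a union of $p+1$ orthonormal bases, although it contains exponentially many. Thus $O(k\log\log N)$ questions give (5.3) for all wavelet packet bases at once.

The logarithm of the redundancy cannot be avoided.

**Proposition 5.3** *Let $R\ge5$, let $k\ge1$ be an integer, and put $d=\lfloor\log_5R\rfloor$. There is a dictionary with at most $kR$ atoms and redundancy at most $R$ for which each of the following needs more than $kd/2$ questions:*

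- *the guarantee (5.3), with $16k$ in place of $k$;*
- *the guarantee of Corollary 4.2, with $\delta=1/4$ and $\epsilon=c/\sqrt k$.*

**Proof:** Let $N=kd$ and split $\mathbb R^N$ into $k$ orthogonal blocks of dimension $d$. In each block take a $1/2$-net of the unit sphere with at most $5^d$ points. The union of the nets has redundancy at most $5^d$. The convex hull of each net contains the ball of radius $1/2$ in its block. Hence every $v$ has a representation with $\|\gamma\|_{\ell_1}\le2\sqrt k\|v\|$.

Let $g$ be a standard Gaussian vector. Given the seed and the answers to $n\le N/2$ adaptive questions about $g$, its component orthogonal to the questions is still standard Gaussian, in dimension at least $N/2$. For $x=g$, the mean squared error is thus at least $N/2$. The first guarantee would make it at most $N/4$.

For the second guarantee take $x=g/(2\sqrt N)$, which lies in the unit ball with probability at least $3/4$. When the scheme succeeds, any $\bar x$ that agrees with its estimates to within $\epsilon$ satisfies $\|x-\bar x\|\le4\sqrt k\,\epsilon=4c$. This would happen with probability at least $9/16$. But for small $c$, the unexplored component of $g$ lies in any given ball of radius $8c\sqrt N$ with probability at most $1/2$. □

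## 6 The price of universality

Let $\Psi_1,\dots,\Psi_M$ be orthonormal bases of $\mathbb R^N$, and put

$$\sigma_k(x):=\min_j\sigma_k(x,\Psi_j).$$

We now seek error $C\sigma_k(x)$, which is *instance optimality in probability* [6] for the whole library. A JL matrix with $C(k\log(eN/k)+\log M)$ rows achieves this. One applies Lemma 3.1 to each subspace spanned by $x$ and $k$ atoms of one basis, and decodes by least squares. Adaptivity gives the following alternative.

**Theorem 6.1** *For any $M$ orthonormal bases and any integer $1\le k\le N/2$, there is an adaptive scheme with budget $Ck(\log(2kM)+\log\log(16N))$ such that, for every $x$,*

$$\Pr\big(\|x-\bar x\|\le32\,\sigma_k(x)\big)\ge0.9.$$

**Proof:** Let $Q$ be the union of the bases. Let $X_j$ be spanned by $x$ and the $2k$ atoms of $\Psi_j$ with the largest $|z_i|$. Measure $\Phi x$ for a JL matrix with $C(k+\log M)$ rows. With probability at least $0.95$, the conclusion of Lemma 3.1 holds on every $X_j$. We assume this.

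The scheme maintains a vector $u\in\bigcup_jX_j$, initially zero, and the number $\rho=2\|\Phi(x-u)\|$. Thus $\|x-u\|\le\rho\le3\|x-u\|$. Write $\rho_e$ for its value after epoch $e$, and put $\tau_0=\infty$.

In epoch $e\ge1$, set $\tau_e=\frac12\min\{\tau_{e-1},\rho_{e-1}\}$. Apply Corollary 4.2 to $(x-u)/\rho_{e-1}$ with $\epsilon=\tau_e/\rho_{e-1}$ and $\delta=1/(8000k)$. This gives estimates $\tilde z_i$ of all the $z_i$ to within $\tau_e$.

Call $j$ *eligible* if at most $2k$ atoms of $\Psi_j$ have $|\tilde z_i|\ge2\tau_e$. Let $Y_j$ be spanned by the atoms of $\Psi_j$ with $|\tilde z_i|\ge4\tau_e$. These have $|z_i|\ge3\tau_e$, and an eligible basis has at most $2k$ atoms that large. Hence $Y_j\subset X_j$ for eligible $j$. Replace $u$ by a minimizer of $\|\Phi(x-v)\|$, where $v$ ranges over the old $u$ and the eligible spaces $Y_j$.

Charge the epoch $\epsilon^{-2}\ge4$ units. Stop and output $u$ if $\rho=0$, or if the next epoch would raise the total charge above $1600k$. The budget is then as stated. There are at most $400k$ epochs, so all their estimates are accurate except with probability $0.05$. We assume this too.

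Write $\sigma=\sigma_k(x)$, and suppose that the final $\rho$ exceeds $32\sigma$. Then so does every $\rho_e$. From now on, let $i$ range over a basis attaining $\sigma$, and put

$$F(t)^2=\sum_{|z_i|<5t}z_i^2\le25kt^2+\sigma^2.$$

If $\tau_e\ge\sigma/\sqrt k$, at most $2k$ of these coefficients have $|z_i|\ge\tau_e$. This basis is then eligible, and

$$\rho_e\le3F(\tau_e)\le16\sqrt k\,\tau_e.\tag{6.1}$$

It follows that $\tau_e\ge2\sigma/\sqrt k$, and so $\tau_{e+1}\ge\sigma/\sqrt k$. Since $\tau_1=\rho_0/2\ge\sigma$, induction shows that all thresholds are at least $\sigma/\sqrt k$, including that of the epoch which was declined.

The thresholds at least halve at each step. Summing geometric series, separately for the $k$ largest coefficients and for the rest, gives

$$\sum_e\frac{F(\tau_e)^2}{\tau_e^2}=\sum_iz_i^2\sum_{e:\,5\tau_e>|z_i|}\tau_e^{-2}\le\tfrac43(25k+k)\le35k.\tag{6.2}$$

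The first epoch is charged $4$. If $\rho_e\ge\tau_e$, then by (6.1) epoch $e+1$ is charged at most $36F(\tau_e)^2/\tau_e^2$. Otherwise it is charged $4$. In that case either some $|z_i|$ lies in $[5\tau_{e+1},5\tau_e)$, which happens for at most $2k$ values of $e$, or $F(\tau_e)=F(\tau_{e+1})$ and the charge is at most $9F(\tau_{e+1})^2/\tau_{e+1}^2$.

By (6.2), the total charge, including the declined epoch, is at most $4+8k+45\cdot35k\le1600k$. This contradicts the stopping rule. □

For the lower bound, we show that for a random library, *every* projection of low rank makes the noisy sparse signals of most bases resemble one fixed Gaussian distribution. It then does not help to choose the projection adaptively. For independent points, uniform statements of this kind appear in [5]. Our second moment computation is of the type used for nonadaptive sparse regression in [19].

Split $kb$ coordinates into $k$ blocks of length $b$. Let $\mathcal S$ consist of the vectors with one nonzero entry in each block, equal to $k^{-1/2}$. Let $\varphi_v$ denote the density of $\mathcal N(0,vI_n)$.

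**Lemma 6.2** *Let $0<\nu\le1$ and $B=20+\nu^{-2}$, and suppose that $\Delta:=3(k/b)e^{Bn/k}\le1/1600$. If $H$ is an $n\times kb$ standard Gaussian matrix and $\|y\|^2\le20n$, then*

$$\Pr\Big(\frac1{\#\mathcal S}\sum_{\zeta\in\mathcal S}\varphi_{\nu^2}(y-H\zeta)\le0.9\,\varphi_{1+\nu^2}(y)\Big)\le2e^{-1/(6400\Delta)}.\tag{6.3}$$

**Proof:** Put $v=1+\nu^2$ and $f_\zeta=\varphi_{\nu^2}(y-H\zeta)/\varphi_v(y)$, so that $\mathbb Ef_\zeta=1$. Suppose the supports of $\zeta$ and $\zeta'$ share $t$ indices, and put $r=t/k$.

The expectation of $\varphi_{\nu^2}(y-H\zeta)\varphi_{\nu^2}(y-H\zeta')$ is the density at $(y,y)$ of a centered Gaussian pair with covariances $vI_n$ and cross-covariance $rI_n$. Therefore

$$\mathbb Ef_\zeta f_{\zeta'}=\Big(1-\frac{r^2}{v^2}\Big)^{-n/2}\exp\Big(\frac{r\|y\|^2}{v(v+r)}\Big)\le e^{Bnr}=\kappa^t,\qquad\kappa:=e^{Bn/k}.$$

Here we used $-\log(1-r^2/v^2)\le r^2/(v^2-1)\le r/\nu^2$.

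Let $Y=(\#\mathcal S)^{-1}\sum_\zeta f_\zeta$, and let $Y_i$ be the part of this sum with $\zeta_i\ne0$. For independent uniform $\zeta,\zeta'$, the overlap $t$ is binomial with parameters $k$ and $1/b$. Terms with disjoint supports are independent. Hence both $\operatorname{Var}Y$ and $\mathbb E\sum_iY_i^2$ are at most

$$\mathbb E(t\kappa^t)=\frac{k\kappa}{b}\Big(1+\frac{\kappa-1}{b}\Big)^{k-1}\le\Delta.$$

By the inequalities of Chebyshev and Markov, with probability at least $1/2$,

$$Y\ge0.95\quad\text{and}\quad\sum_iY_i^2\le4\Delta.\tag{6.4}$$

We apply Talagrand's convex distance inequality [20] to the independent columns $H_i$. For an event $\mathcal A$, it states that

$$\Pr(\mathcal A)\Pr\big(d(H,\mathcal A)\ge\xi\big)\le e^{-\xi^2/4},\qquad d(H,\mathcal A):=\sup_{w\ge0,\ \|w\|\le1}\ \inf_{H'\in\mathcal A}\ \sum_{i:H_i\ne H_i'}w_i.$$

Take $\mathcal A=\{Y\le0.9\}$. Since the $f_\zeta$ are nonnegative,

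$$Y(H')\ge Y(H)-\sum_{i:H_i\ne H_i'}Y_i(H).$$

If $H$ satisfies (6.4), the weights $w_i=Y_i(H)/(2\sqrt\Delta)$ thus give $d(H,\mathcal A)\ge1/(40\sqrt\Delta)$. This proves (6.3). □

**Theorem 6.3** *For each $0<\alpha\le1/2$ there are $c_\alpha>0$ and $N_\alpha$ such that the following holds. Suppose that $N\ge N_\alpha$ and $(k\log N)^4\le M\le N$. With probability at least $0.99$, a library of $M$ independent uniformly random orthonormal bases has this property: for every adaptive scheme with budget at most $c_\alpha k\log M$, there is a signal $x$, within distance $\alpha$ of a unit vector that is $k$-sparse in one of the bases, such that*

$$\Pr\big(\|x-\bar x\|\ge1/4\big)\ge0.6.$$

**Proof:** In this proof constants may depend on $\alpha$, and $N$ is large. Set

$$\nu=\alpha/4,\qquad b=\Big\lfloor\frac{\alpha^2N}{32k}\Big\rfloor,\qquad c_\alpha=\frac1{10B},\qquad n=\lfloor c_\alpha k\log M\rfloor.$$

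Then $n\le k\log N\le N^{1/4}$, and

$$\Delta\le Ck^2M^{1/10}/N\le CN^{-2/5}.\tag{6.5}$$

*The bases.* Let $G_1,\dots,G_M$ be independent $N\times kb$ standard Gaussian matrices. The singular values of an $N\times d$ standard Gaussian matrix, $d\le N$, lie within $\sqrt d+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$ [7]. Thus, except with probability $2M^2e^{-\alpha^2N/32}$, all the matrices $N^{-1/2}[G_j\ G_{j'}]$ with $j\ne j'$ have their singular values within $\alpha/2$ of $1$.

Let $U_j=G_j(G_j^tG_j)^{-1/2}$, and complete its columns at random to a basis $\Psi_j$. By rotation invariance, these bases are independent and uniform. On the event just described, the vectors $h_{j,\zeta}=N^{-1/2}G_j\zeta$, $\zeta\in\mathcal S$, satisfy

$$\|h_{j,\zeta}-U_j\zeta\|\le\alpha/2,\qquad\|h_{j,\zeta}-h_{j',\zeta'}\|>1\quad(j\ne j').\tag{6.6}$$

*All projections at once.* For an $n\times N$ matrix $V$ with orthonormal rows, define

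$$p_j(V,y)=\frac1{\#\mathcal S}\sum_{\zeta\in\mathcal S}\varphi_{\nu^2}(y-VG_j\zeta),\qquad p_0(y)=\varphi_{1+\nu^2}(y).$$

We claim that, with probability tending to one,

$$\#\{j:\ p_j(V,y)\ge0.8\,p_0(y)\}\ge0.9M\quad\text{for all }V\text{ and all }\|y\|^2\le20n.\tag{6.7}$$

For fixed $(V,y)$, the matrices $VG_j$ are independent and standard Gaussian. By Lemma 6.2 and (6.5), the probability that $p_j\le0.9p_0$ for at least $M/10$ indices is at most

$$2^M\big(2e^{-1/(6400\Delta)}\big)^{M/10}\le\exp\big(-cNM^{9/10}/k^2\big).$$

The pairs $(V,y)$ have an $N^{-2}$-net, in the operator and Euclidean norms, of size at most $\exp(CnN\log N)\le\exp(CNk\log^2N)$. Since $M^{9/10}/k^2\ge k(\log N)^{3.6}$, a union bound covers the net.

On the singular value event, $\|G_j\zeta\|\le2\sqrt N$. Moving $(V,y)$ by $N^{-2}$ then changes $\log p_0$, and the logarithm of each term of $p_j$, by at most $C/N$. This proves (6.7). Fix matrices satisfying (6.6) and (6.7).

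*Adaptive schemes.* Draw $J\in\{1,\dots,M\}$ and $\zeta\in\mathcal S$ uniformly, let $g$ be an independent standard Gaussian vector, and put

$$x=h_{J,\zeta}+\nu N^{-1/2}g.$$

Fix the seed of the scheme. By Gram-Schmidt and padding, we may assume that it asks exactly $n$ orthonormal questions. The scaled answers $y_t=\sqrt N\langle\phi_t,x\rangle$ determine both the matrix $V(y)$ of questions and the output $\bar x(y)$.

Given $J$, $\zeta$, and the earlier answers, $\langle\phi_t,g\rangle$ is standard Gaussian. The density of $y$ given $J=j$ is therefore $p_j(V(y),y)$. By (6.6), for each $y$ there is at most one $j$ for which some $h_{j,\zeta}$ lies within $1/2$ of $\bar x(y)$. Using (6.7) and Markov's inequality,

$$\Pr\big(\|\bar x-h_{J,\zeta}\|\ge\tfrac12\big)\ge0.8\Big(0.9-\frac1M\Big)\int_{\|y\|^2\le20n}p_0(y)\,dy\ge0.64.$$

With probability at least $0.96$ we also have $\|g\|\le2\sqrt N$. When both events occur, $\|x-U_J\zeta\|\le\alpha$ and $\|x-\bar x\|\ge1/4$. Averaging over the seed and applying Fubini's theorem produces the required $x$. □

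Take $\alpha=1/200$, so that $32\alpha<1/4$. For large $N$ and $(k\log N)^4\le M\le N$, Theorems 6.1 and 6.3 show that the guarantee of Theorem 6.1 requires a budget of order exactly

$$k\log M$$

for the worst library, and also for most libraries. A smaller $\alpha$ gives the same conclusion for any fixed constant larger than $32$. When $M=N$, this is the order already achieved by the nonadaptive matrices of [3].

## 7 Discussion

The union bound in the JL lemma counts the vectors to be distinguished. An adaptive scheme pays for their number only through an iterated logarithm, and otherwise pays for their redundancy. This explains how exponentially many wavelet packet bases can be served, in the sense of (5.3), by $O(k\log\log N)$ questions, while $N$ random bases require order $k\log N$ in the range of Theorem 6.3.

Our optimality statements have limits. Proposition 5.3 concerns the worst dictionary of a given redundancy, and particular dictionaries may be easier. Some dependence on $\log\log m$ is necessary [18], but we do not claim that it must multiply $k$ or $\epsilon^{-2}$. We have not determined the cost of universality for libraries with fewer than $(k\log N)^4$ bases. It would also be interesting to know whether an explicit library, such as a family of mutually unbiased bases, can replace the random one in Theorem 6.3.
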